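# Structured Fusion Regularization Can Be Polynomially Suboptimal for Every Gram Matrix at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured fusion estimator of Yuan, Soh, Yang, Guo and Quek learns $K$ graph Laplacians on $p$ nodes, using a Gram matrix to encode how the graphs are related. We ask how accurate it can be when the Gram matrix and the tuning parameters are chosen with knowledge of both the data and the true graphs. We construct $K$ similar weightings of one tree that has at least $2K$ hubs, each with $d\gtrsim\ln p$ leaves. Given $m\gtrsim\ln^2p$ Gaussian signals per graph, with high probability every such choice has squared Frobenius error at least of order $Kpd\min\{1,d^2/m\}/\ln p$. Separate minimum spanning trees achieve order $Kp/m$.

We also prove an upper bound of order $Kp\lambda^3\ln(Kp)/m$ for all connected graphs with edge weights in $[1,4]$. It holds for weak penalties and $m\gtrsim\lambda^2\nu^2\ln(Kp)$, where $\lambda$ is the largest Laplacian eigenvalue and $\nu$ is the largest signal variance. This lowers the power of $\lambda$ in the known bound from four to three and removes the number of edges. Our trees have $\lambda\asymp d$, so no Gram matrix can lower the power further.

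**Index Terms:** Graph learning, joint network topology inference, structured fusion regularization, lower bounds, effective resistance.

## I. Introduction

Related networks are often observed on a common set of nodes, with few signals from each. A joint estimator aims to compensate by sharing information among them. Yuan et al. [1] do this by adding two penalties to the Laplacian-constrained Gaussian likelihood. Both act on the vector of the $K$ weights of a node pair: one is its $\ell_1$-norm, and the other is a Euclidean seminorm defined by a Gram matrix. Group, temporal and pairwise similarity penalties are special cases.

For $m$ signals per graph and $s$ nonzero off-diagonal positions, the squared error bound in [1, Theorem 1] is at least of order

$$K^2\lambda^4\nu^2\,\frac{s\ln p}{m},\tag{1}$$

and it requires $m\gtrsim K^2\lambda^2\nu^2s\ln p$. Since $\lambda$ is comparable to the largest weighted degree, the bound deteriorates quickly in the presence of hubs. The cause could be the analysis, the choice of Gram matrix, or the estimator itself. Minimax lower bounds cannot distinguish these causes, because they apply to all estimators and do not cover a Gram matrix built from knowledge of the truth.

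This paper makes three contributions.

First, we prove a lower bound that holds simultaneously for all Gram matrices and tuning parameters (Theorem 1). The $K$ true graphs have the same edge set, a tree with at least $2K$ hubs of $d\gtrsim\ln p$ leaves each. Their weights agree up to any prescribed constant factor larger than one. For $m\gtrsim\ln^2p$, the relative Frobenius error is at least of order $\min\{1,d/\sqrt m\}/\sqrt{\ln p}$. This bound does not decrease with $K$.

Second, we improve (1) for weak penalties, including the zero penalty (Theorem 2). For edge weights in $[1,4]$ and $m\gtrsim\lambda^2\nu^2\ln(Kp)$, the squared error is at most of order $Kp\lambda^3\ln(Kp)/m$, whatever the number of edges. On a subfamily of our trees, for $m\gtrsim d^2\ln^3p$, the two theorems match up to a factor $\ln^2p$. There, the best Gram matrix gains at most that factor over separate unpenalized estimation (Corollary 1).

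Third, we show that the estimator, and not the data, is responsible. A classical spanning tree method has squared error of order $Kp/m$ on the same examples (Proposition 1). For $m\ge d^2$, structured fusion therefore loses a factor at least of order $d^3/\ln p$.

Section II discusses earlier work, and Section III fixes the model. Section IV gives the construction, Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Laplacian-constrained likelihood estimation of one graph was developed in [2]. Ying, Cardoso and Palomar [3] proved that a sufficiently large $\ell_1$ penalty returns a complete graph. They obtained Frobenius error bounds for nonconvex and adaptive estimators, as well as minimax lower bounds [3], [4]. Pavez [5] proved that the unpenalized estimator is consistent in symmetrized Stein loss, and observed numerically that it converges more slowly on stars than on paths and grids. Our upper bound starts from that loss and from the optimality conditions used in [5].

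The closest lower bound that we know is due to Soloff, Guntuboyina and Jordan [6]. For one unpenalized M-matrix estimator and identity covariance, they show that the sign constraints inflate the top covariance eigenvalue by at least order $p/\sqrt m$. A star grounded at its hub has diagonal covariance, and the same accumulation of one-sided noise drives our example.

Thus [6] treats no penalty and [3] treats a large $\ell_1$ penalty, both for one graph. Theorem 1 covers many graphs, every penalty strength, and Gram matrices that may be singular, arbitrarily ill-conditioned and data dependent. Lower bounds for whole classes of penalized estimators are known in sparse regression [7]. Recent work on sharing information includes upper bounds for multiview Laplacians with common hubs [8] and minimax bounds for fused multitask regression [9]. We know of no earlier lower bound that is uniform over the Gram matrix of [1].

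We use three classical ideas: the star–mesh transformation, or Kron reduction [10]; counting sign patterns of low-rank matrices by Warren's theorem [11], as done by Alon, Frankl and Rödl [12]; and comparing effective resistances with reciprocal degrees through a spectral expansion, as in [13].

**Notations:** $\chi_i$ is the indicator vector of node $i$, and $b_e=\chi_i-\chi_j$ for an unordered pair $e=ij$. Sums over $e$ run over all pairs unless restricted. We write $A^\dagger$, $|A|_+$, $\|A\|_2$ and $\|A\|_F$ for the pseudo-inverse, pseudo-determinant, spectral norm and Frobenius norm. Also, $A^{\dagger/2}=(A^\dagger)^{1/2}$, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$ and $[K]=\{1,\dots,K\}$. For a tuple $L=(L_k)$, we put $\|L\|_F^2=\sum_k\|L_k\|_F^2$. The symbols $\gtrsim$ and $\asymp$ hide constants.

## III. Preliminaries and Problem Formulation

### A. Signal model

A graph with weights $w_e\ge0$ has Laplacian $L=\sum_ew_eb_eb_e^\top$ and weighted degrees $D_i=L_{ii}$. With $D=\operatorname{diag}(D_i)$, we have $L\preceq2D$. If the graph is connected, its effective resistances $R_e=b_e^\top L^\dagger b_e$ satisfy $\sum_ew_eR_e=p-1$.

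Let $L_1^*,\dots,L_K^*$ be Laplacians of connected graphs on $p\ge2$ nodes. We observe $m$ signals from $\mathcal N(0,(L_k^*)^\dagger)$ for each $k$, all independent. Let $S_k$ be the average of $xx^\top$ over the signals $x$ from graph $k$. Put $S_e^k=b_e^\top S_kb_e$, and let $R_e^k$ be the true resistances. Define

$$\lambda=\max_k\|L_k^*\|_2,\qquad \nu=\max_{k,i}[(L_k^*)^\dagger]_{ii},\qquad \epsilon=6\sqrt{\ln(Kp)/m}.$$

For $\epsilon<1$, a chi-square variable with $m$ degrees of freedom lies outside $[(1-\epsilon)m,(1+\epsilon)m]$ with probability at most $2\exp(-m\epsilon^2/8)$. Hence, for any fixed set of at most $p^2/2$ vectors $f$, with probability at least $1-p^{-2}$,

$$|f^\top S_kf-f^\top(L_k^*)^\dagger f|\le\epsilon\,f^\top(L_k^*)^\dagger f\quad\text{for all these }f\text{ and all }k.\tag{2}$$

On a tree, the differences $b_e^\top x$ along the edges are independent with variances $1/w_e$, and resistances add along paths.

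### B. The structured fusion estimator

Let $w_e=(w_e^1,\dots,w_e^K)^\top$. For $\alpha\ge0$ and any real matrix $J$ with $K$ columns, put $P(u)=\alpha\|u\|_1+\|Ju\|_2$. The estimator $\hat L(\alpha,J)$ minimizes

$$\Phi(L)=\sum_{k=1}^K\big[-\ln|L_k|_++\langle S_k,L_k\rangle\big]+\sum_eP(w_e)\tag{3}$$

over tuples of Laplacians of connected graphs. This is the estimator of [1] for equal sample sizes, with its tuning parameters absorbed into $\alpha$ and the Gram matrix $J^\top J$. Almost surely all $S_e^k$ are positive. Then $\Phi$ is strictly convex with compact sublevel sets, so it has a unique minimizer.

## IV. A Common Tree That Is Hard for Every Gram Matrix

### A. The hub family

Fix $\vartheta\in(0,1]$. Join $q$ hubs, labelled $1,\dots,q$, by any tree of maximum degree at most $d$, called the *backbone*. Attach $d$ leaves to each hub by edges called *spokes*. The resulting tree has $p=q(d+1)$ nodes and is the edge set of all $K$ graphs.

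In graph $k$, every spoke of hub $h$ has weight

$$\gamma_h^k=3+(-1)^h\,\vartheta\cos\Big(\frac{2\pi\lceil h/2\rceil k}{K}-\frac\pi4\Big)\in[2,4].\tag{4}$$

The backbone edge $hh'$ has weight $(1/\gamma_h^k+1/\gamma_{h'}^k)^{-1}\in[1,2]$.

We call this tuple a *hub family*. The weights of an edge in two graphs differ by a factor of at most $(3+\vartheta)/(3-\vartheta)$. Hubs have weighted degree between $2d$ and $6d$, so

$$2d\le\lambda\le12d,\qquad\|L^*\|_F^2\asymp Kpd.\tag{5}$$

### B. Why the penalty cannot protect the hubs

Remove a fraction $t$ of the weight of each spoke of a hub, and add the corresponding clique on its leaves. This changes the Laplacian by a rank-one matrix, so the cost in likelihood does not grow with $d$. The clique has less than half of the removed weight, so at least half of the penalty on that weight is saved.

The saving can pay for perturbing the clique weights to fit noise, which gains order $td/\sqrt m$ per hub and graph. A Gram matrix could try to make these perturbations expensive. However, the differences of the vectors in (4) contain an orthogonal basis of $\mathbb R^K$. A Gram matrix that is large in many directions is therefore large on the spokes, and the saving grows in proportion. Appendix A makes this argument precise.

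## V. Theoretical Results

**Theorem 1.** *For every $\vartheta\in(0,1]$ there are constants $c,C>0$, depending only on $\vartheta$, with the following property. Let $L^*$ be a hub family with $q\ge2K$ and $d\ge C\ln p$, and let $m\ge C\ln^2p$. With probability at least $1-2p^{-2}$,*

$$\inf_{\alpha\ge0,\;J}\|\hat L(\alpha,J)-L^*\|_F^2\;\ge\;\frac{c\,Kpd}{\ln p}\,\min\Big\{1,\frac{d^2}m\Big\}.$$

The proof is in Appendix A. The infimum is taken after the data are drawn. The theorem therefore covers cross-validation, learned Gram matrices, and Gram matrices computed from $L^*$.

By (5), a relative Frobenius error below a constant multiple of $1/\sqrt{\ln p}$ requires $m>d^2$ in this range of $m$. For $q=2K$, this means order $p^2/K^2$ signals from each graph, although each graph has only $p-1$ edges.

For the upper bound, let $\mathcal E_k$ be the edge set of graph $k$, and define

$$\Gamma_k=\sum_{ij\in\mathcal E_k}[L_k^*]_{ii}\,[L_k^*]_{jj}\,(R_{ij}^k)^2.$$

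**Theorem 2.** *Let the true graphs be connected, and let $m\ge144^2\lambda^2\nu^2\ln(Kp)$. With probability at least $1-p^{-2}$, for all $k$ and all $(\alpha,J)$ with $\alpha+\|J\|_2\le\epsilon/\lambda$,*

$$\|\hat L_k(\alpha,J)-L_k^*\|_F^2\le512\,\lambda^2\epsilon^2(\Gamma_k+p).$$

*If all nonzero true weights lie in $[1,4]$, it follows that, for an absolute constant $C$,*

$$\|\hat L(\alpha,J)-L^*\|_F^2\le C\,\frac{Kp\lambda^3\ln(Kp)}m.\tag{6}$$

This theorem and the two results below are proved in Appendix B.

**Remark 1.** Let $D_{\min}$ be the smallest true weighted degree. Cauchy–Schwarz gives $\nu\ge1/(4D_{\min})$, and weights in $[1,4]$ give $D_{\min}\le\min\{\lambda,4s/p\}$. Thus $\lambda\nu^2s\ge p/64$, and (6) never exceeds (1) by more than a constant factor. On a hub family with $q\ge 2K$, it is smaller by a factor at least of order $Kd$. Note that (6) uses weaker penalties than those prescribed in [1].

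**Corollary 1.** *In Theorem 1, let the backbone be a balanced binary tree and let $m\ge Cd^2\ln^3p$. For suitable $c,C$ depending only on $\vartheta$, with probability at least $1-3p^{-2}$,*

$$\frac c{\ln p}\cdot\frac{Kpd^3}m\le\inf_{\alpha,J}\|\hat L(\alpha,J)-L^*\|_F^2\le\|\hat L(0,0)-L^*\|_F^2\le C\ln p\cdot\frac{Kpd^3}m.$$

For comparison, we use the spanning tree method of Chow and Liu [14]. Its analysis is standard; see [5, Theorem 3] for the case of a known tree. Let $\tilde L_k$ be supported on a minimum spanning tree for the lengths $S_e^k$, with weights $(m-2)/(mS_e^k)$.

**Proposition 1.** *Let the true graphs be trees with weights in $[1,4]$, and let $m\ge3600\ln(Kp)$. For every $\zeta\in(0,1)$, with probability at least $1-p^{-2}-\zeta$,*

$$\|\tilde L-L^*\|_F^2\le\frac{128\,Kp}{\zeta\,(m-4)}.$$

## VI. Conclusion

On the trees of Corollary 1, the best squared error available to structured fusion is $Kpd^3/m$ up to logarithmic factors, while $Kp/m$ is attainable by other means. For weights in $[1,4]$, the power of $\lambda$ in the guarantee of [1] can be lowered from four to three, and no further.

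A factor $\ln^2p$ remains between our bounds. The lower bound uses at least $2K$ hubs and a fixed $\vartheta>0$, so it does not rule out gains from pooling identical graphs. It also does not cover nonconvex or edge-reweighted penalties.

## Appendix A. Proof of Theorem 1

We define an event that does not depend on $(\alpha,J)$, and show that on this event an accurate tuple cannot minimize $\Phi$. The lemmas are proved in Appendix C. In these lemmas and their proofs, $C$ denotes absolute constants.

**Lemma 1.** *Let $\Xi$ be a $K\times N$ matrix, $N\ge K$, with independent centered Gaussian entries of variance at least one. With probability at least $1-2\exp(-KN/128)$, every matrix of rank at most $K/500$ differs from $\Xi$ by at least $1/20$ in at least $KN/8$ entries.*

Let $d_0=\lfloor d/4\rfloor$. For each hub $h$, fix $2d_0$ disjoint pairs of its leaves, and call their vectors $b_e$ by the names $f_{h,1},\dots,f_{h,2d_0}$. Define

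$$g_h=\chi_h-\frac1d\sum_{i\text{ leaf of }h}\chi_i,\qquad \xi_{haa'}^k=f_{ha}^\top S_kf_{ha'}\quad(1\le a\le d_0<a'\le2d_0).$$

Let $\Xi_a$ be the $K\times qd_0$ matrix with columns $\xi_{haa'}$, indexed by $(h,a')$. Let $\mathcal A$ be the event that (2) holds for all $b_e$ and $g_h$, and that every $\sqrt{8m}\,\Xi_a$ satisfies the conclusion of Lemma 1.

To bound its probability, fix $a$ and condition on $f_{ha}^\top x$ for all hubs and all signals. The spoke differences are independent, so the entries of $\Xi_a$ become independent centered Gaussians with variances

$$(f_{ha}^\top S_kf_{ha})\cdot\frac{2}{\gamma_h^km}.$$

These variances are determined by the conditioning. They are at least $1/(8m)$ whenever (2) holds with $\epsilon\le1/2$. Since $qd_0\ge p/8$, and the hypotheses force $p$ to be large and $\epsilon$ small,

$$\Pr(\mathcal A^c)\le p^{-2}+2d_0\exp(-p/1024)\le2p^{-2}.$$

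Now assume $\mathcal A$, fix any $(\alpha,J)$, and write $\hat L=\hat L(\alpha,J)$ and $B=Kq$. Lemmas 2–5 assume that

$$\|\hat L-L^*\|_F^2\le\delta^2Bd^2,\qquad\epsilon\le\delta\le\delta_0,\tag{7}$$

where $\delta_0>0$ is sufficiently small and depends only on $\vartheta$.

Call a pair *false* if it is not an edge of the tree. Define the weighted false mass and the mean spoke vectors by

$$\mu=\sum_k\sum_{e\text{ false}}\hat w_e^kR_e^k,\qquad u_h=\frac1d\sum_{i\text{ leaf of }h}\hat w_{hi}\in\mathbb R^K.$$

**Lemma 2.** *We have $\mu\le14\delta Bd$, and*

$$\sum_{h,k}|u_h^k-\gamma_h^k|\le C\delta B,\qquad\sum_{h,k}|u_h^k-\gamma_h^k|^2\le C\delta B.$$

Let $\bar L$ be the average of $\hat L$ over all relabellings that permute the leaves of each hub, with the same relabelling used in all graphs. In $\bar L$, every spoke of $h$ has weight vector $u_h$.

**Lemma 3.** $\Phi(\bar L)\le\Phi(\hat L)+C\epsilon\delta Bd$.

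**Lemma 4.** *Let $\eta=\vartheta/2000$. There is a subspace $V\subseteq\mathbb R^K$ of codimension at most $K/500$ such that*

$$P(v)\le\bar P:=\frac1q\sum_hP(u_h)\quad\text{for all }v\in V\text{ with }\|v\|_\infty\le\eta.$$

**Lemma 5.** *There is $c_1\in(0,1]$, depending only on $\vartheta$, such that for each $t\in(0,1/4]$ some feasible $L'$ satisfies*

$$\Phi(L')\le\Phi(\bar L)+tB\big(C\delta+3t-c_1d/\sqrt m\big).$$

We now combine the lemmas. Put

$$\tau=\min\{1,d/\sqrt m\},\qquad\delta=\frac{c_0\tau}{\sqrt{\ln(Kp)}},\qquad t=\frac{c_1\tau}6,$$

where $c_0\le\delta_0$ is chosen below. The condition $\epsilon\le\delta$ is equivalent to $\min\{\sqrt m,d\}\ge6\ln(Kp)/c_0$. Since $K\le p$, it follows from the hypotheses once the constant in the theorem is large enough.

Suppose that the error bound in (7) holds. Optimality of $\hat L$ and Lemmas 3 and 5 give

$$0\le\frac{\Phi(L')-\Phi(\hat L)}B\le C\epsilon\delta d+Ct\delta+3t^2-\frac{c_1td}{\sqrt m}\le\Big(7Cc_0-\frac{c_1^2}{12}\Big)\frac{\tau d}{\sqrt m}.$$

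This is a contradiction for $c_0<c_1^2/(84C)$. Hence, on $\mathcal A$, every $(\alpha,J)$ satisfies

$$\|\hat L-L^*\|_F^2>\delta^2Bd^2\ge\frac{c_0^2\,Kpd\,\tau^2}{4\ln p}.\qquad\blacksquare$$

## Appendix B. Proofs of the Upper Bounds

**Lemma 6.** *A connected graph with edge set $\mathcal E$, weights in $[1,4]$ and weighted degrees at most $\lambda$ satisfies*

$$\sum_{ij\in\mathcal E}D_iD_jR_{ij}^2\le420\,\lambda p.$$

The proof is in Appendix C.

### A. Proof of Theorem 2

Assume (2) for all $b_e$. Fix $k$ and drop it from the notation. Here $w$, $D$ and $R$ refer to the true graph, and hats refer to the estimate. The sample size condition says $24\epsilon\lambda\nu\le1$. Since $\lambda\nu\ge(p-1)/p\ge1/2$, we have $\epsilon\le1/12$.

*Optimality conditions.* Every coordinate of a subgradient of $P$ has absolute value at most $\alpha+\|J\|_2\le\epsilon/\lambda$, while $R_e\ge2/\lambda$. So there are numbers $\tilde S_e$ with $|\tilde S_e-R_e|\le2\epsilon R_e$ such that

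$$\hat R_e\le\tilde S_e\ \text{ for all }e,\qquad\hat R_e=\tilde S_e\ \text{ if }\hat w_e>0.\tag{8}$$

*Estimated degrees.* Fix a node $v$. Let $\pi_i=\hat w_{vi}/\hat D_v$ for $i\neq v$, and put $z=\chi_v-\sum_i\pi_i\chi_i=\hat L\chi_v/\hat D_v$. Using (8) and $R_e\le4\nu$,

$$\frac1{\hat D_v}=z^\top\hat L^\dagger z=\sum_i\pi_i\hat R_{vi}-\frac12\sum_{i,j}\pi_i\pi_j\hat R_{ij}\ge z^\top(L^*)^\dagger z-12\epsilon\nu.$$

Since $z\perp\mathbf 1$ and $z^\top\chi_v=1$, Cauchy–Schwarz gives $z^\top(L^*)^\dagger z\ge1/D_v$. Also $12\epsilon\nu\le1/(2\lambda)\le1/(2D_v)$. Hence $\hat D_v\le2D_v$.

*The basic inequality.* Put $\Delta=\hat L-L^*$ and

$$T=\|\hat L^{\dagger/2}\Delta(L^*)^{\dagger/2}\|_F^2=\sum_e(\hat w_e-w_e)(R_e-\hat R_e).$$

Because $L^*\preceq2D$ and $\hat L\preceq4D$,

$$\sum_{i,j}\frac{\Delta_{ij}^2}{D_iD_j}\le8T.\tag{9}$$

Let $x=\sum_{e\in\mathcal E}|\hat w_e-w_e|R_e$ and $y=\sum_{e\notin\mathcal E}\hat w_eR_e$. By (8), $\sum_e\hat w_e\tilde S_e=p-1=\sum_ew_eR_e$. Therefore $\sum_e\hat w_eR_e\le(1+4\epsilon)(p-1)$, and so $y\le x+4\epsilon p$. Using (8) again,

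$$T\le\sum_e(\hat w_e-w_e)(R_e-\tilde S_e)\le2\epsilon(x+y)\le4\epsilon x+8\epsilon^2p.$$

Cauchy–Schwarz and (9) give $x\le2\sqrt{T\Gamma}$. Thus $T\le T/2+32\epsilon^2\Gamma+8\epsilon^2p$, which implies $T\le64\epsilon^2(\Gamma+p)$. By (9), $\|\Delta\|_F^2\le8\lambda^2T$. This proves the first claim, and Lemma 6 gives (6). $\blacksquare$

### B. Proof of Corollary 1

The tree has diameter $O(\ln p)$ and edge resistances at most one. Hence $\nu\le\max_{e,k}R_e^k=O(\ln p)$. By (5), the hypotheses of both theorems hold, and the claim follows from them. $\blacksquare$

### C. Proof of Proposition 1

Here $\epsilon\le1/10$. If $e'$ is a non-edge and $e$ lies on the tree path between its ends, then $R_{e'}\ge R_e+1/4\ge\frac54R_e$. Under (2), this gives $S_{e'}>S_e$, so each minimum spanning tree is the true tree.

On the true edges, the variables $(m-2)/(mS_e)$ are independent, with mean $w_e$ and variance $2w_e^2/(m-4)$. Since $\|b_eb_e^\top\|_F^2=4$, the estimator that uses the true trees has expected squared error at most $128Kp/(m-4)$. Markov's inequality completes the proof. $\blacksquare$

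## Appendix C. Proofs of the Lemmas

We use twice the following consequence of $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. For symmetric $Y$ with $\|Y\|_2\le1/2$,

$$-\ln\det(I-Y)\le\operatorname{tr}Y+\|Y\|_F^2.\tag{10}$$

### A. Proof of Lemma 1

Let $M=KN$ and $r=\lfloor K/500\rfloor$. Each entry of $\Xi$ has absolute value below $1/20$ with probability less than $1/16$. By Hoeffding's inequality, at most $M/8$ entries are this small, except with probability $\exp(-M/128)$. This settles the case $r=0$.

Let $r\ge1$. Warren's theorem [11] states that $M$ real polynomials of degree at most two in $\ell\le M$ variables realize at most $(8\mathrm eM/\ell)^\ell$ sign vectors in $\{\pm1\}^M$. The entries of a matrix of rank at most $r$ are such polynomials in $\ell=r(K+N)\le M/250$ variables. The number of their sign vectors is thus at most $(2000\mathrm e)^{M/250}\le\exp(M/16)$.

The signs of $\Xi$ are independent and uniform. They disagree with a fixed sign vector in fewer than $M/4$ places with probability at most $\exp(-M/8)$. So, except with probability $\exp(-M/16)$, every matrix of rank at most $r$ with no zero entry has at least $M/4$ sign disagreements with $\Xi$. At least $M/8$ of them occur at entries of $\Xi$ of absolute value at least $1/20$.

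Matrices with no zero entry are dense among those of rank at most $r$, and the conclusion is preserved under limits. $\blacksquare$

### B. Proof of Lemma 2

The function $t\mapsto\Phi(t\hat L)$ is stationary at $t=1$, so

$$\sum_{k,e}\hat w_e^kS_e^k+\sum_eP(\hat w_e)=K(p-1).$$

By (2), it follows that $\sum_{k,e}\hat w_e^kR_e^k\le(1+2\epsilon)K(p-1)$.

Put $\phi_h^k=1/\gamma_h^k\in[1/4,1/2]$ at hubs and $\phi_i^k=0$ at leaves. Every tree edge $ij$ has resistance $\phi_i^k+\phi_j^k$. In particular, $\sum_h\phi_h^k[L_k^*]_{hh}=p-1$. The path joining a false pair $ij$ has an interior hub, so

$$R_{ij}^k-\phi_i^k-\phi_j^k\ge\tfrac12,\qquad\text{and hence}\qquad R_{ij}^k-\phi_i^k-\phi_j^k\ge\tfrac13R_{ij}^k.$$

Let $\Delta_k=\hat L_k-L_k^*$. These facts give

$$\sum_{k,e}\hat w_e^kR_e^k\ge K(p-1)-\frac12\sum_{h,k}|[\Delta_k]_{hh}|+\frac\mu3.$$

By (7) and Cauchy–Schwarz, $\sum_{h,k}|[\Delta_k]_{hh}|\le\delta Bd$. Since $Kp\le2Bd$ and $\epsilon\le\delta$, we obtain $\mu\le14\delta Bd$.

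False pairs have resistance at least $1/2$, so their total estimated weight is at most $2\mu$. There are fewer than $B$ backbone weights, so their absolute errors sum to at most $\delta Bd$. Splitting each hub degree into spokes, backbone edges and false pairs gives

$$d\sum_{h,k}|u_h^k-\gamma_h^k|\le\delta Bd+2\delta Bd+4\mu\le59\delta Bd.$$

Finally, let $x=|u_h^k-\gamma_h^k|$ and $y=|[\Delta_k]_{hh}|/d$. Since $0\le du_h^k\le[\hat L_k]_{hh}$ and $[L_k^*]_{hh}\le6d$, we have $x\le6+y$. Hence $x^2\le12x+4y^2$. Summing over $h$ and $k$ proves the last claim. $\blacksquare$

### C. Proof of Lemma 3

By convexity, averaging does not increase the penalty. Fix $k$ and drop it from the notation. Any matrix $Q$ that is invariant under the relabellings satisfies $\langle Q,\hat L-\bar L\rangle=0$. This applies to $(L^*)^\dagger$ and to $\bar L^\dagger$.

Let $Z=S-(L^*)^\dagger$, and regard $X=\bar L^{\dagger/2}\hat L\bar L^{\dagger/2}$ as an operator on $\mathbf 1^\perp$. Then $\operatorname{tr}X=p-1$, and passing from $\hat L$ to $\bar L$ changes the likelihood term by

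$$\ln\det X+\langle Z,\bar L-\hat L\rangle.\tag{11}$$

Call a hub *light* in this graph if its leaves have weighted degree at most $8$ in $\bar L$, and *heavy* otherwise. Define a diagonal matrix $A$ by $A_{ii}=R_{hi}-S_{hi}$ if $i$ is a leaf of a light hub $h$, and $A_{ii}=0$ otherwise. Here $S_{hi}$ means $b_{hi}^\top Sb_{hi}$, so $|A_{ii}|\le\epsilon/2$.

Let $Y=\bar L^{1/2}A\bar L^{1/2}$. Since $\bar L\preceq2\bar D$, we have $\|Y\|_2\le2\|\bar DA\|_2\le8\epsilon\le1/2$. The eigenvalues of $(I-Y)X$ on $\mathbf 1^\perp$ are positive, so

$$\ln\det((I-Y)X)\le\operatorname{tr}((I-Y)X)-(p-1)=-\operatorname{tr}(YX).$$

Together with (10), this gives

$$\ln\det X+\langle A,\hat L-\bar L\rangle\le\|Y\|_F^2\le64\epsilon^2p.$$

Therefore (11) is at most

$$64\epsilon^2p+\sum_e b_e^\top(Z+A)b_e\,(\bar w_e-\hat w_e).$$

We sum over $k$ and treat each kind of pair separately.

- Backbone edges contribute nothing, because $\bar w_e=\hat w_e$.
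- Spokes of light hubs contribute nothing, by the choice of $A$.
- For a false pair, $|b_e^\top(Z+A)b_e|\le\epsilon R_e+\epsilon\le3\epsilon R_e$. Averaging preserves $\mu$, so these pairs contribute at most $6\epsilon\mu$.
- The spokes of a heavy hub contribute at most $\epsilon du_h^k$.

For the last case, write the leaf degree in $\bar L_k$ as $u_h^k+\omega_h^k$. The term $\omega_h^k\geq 0$ comes from false pairs, so $d\sum_{h,k}\omega_h^k\le4\mu$. At a heavy hub, $u_h^k+\omega_h^k>2\gamma_h^k$, which implies $u_h^k\le2|u_h^k-\gamma_h^k|+2\omega_h^k$. By Lemma 2, heavy hubs contribute at most $C\epsilon\delta Bd$ in total.

Since $\epsilon^2Kp\le2\epsilon\delta Bd$, the lemma follows. $\blacksquare$

### D. Proof of Lemma 4

Let $r=\lfloor K/500\rfloor$. Order an orthonormal eigenbasis of $J^\top J$ by decreasing eigenvalue, and let $\sigma^2$ be the $(r+1)$-th eigenvalue. Let $\Pi$ project onto the first $r+1$ basis vectors, and let $V$ be the span of the last $K-r$. Then

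$$\|Ju\|_2\ge\sigma\|\Pi u\|_2\ \ (u\in\mathbb R^K),\qquad\|Jv\|_2\le\sigma\|v\|_2\ \ (v\in V).$$

The vectors $o_j=\big(\sqrt{2/K}\cos(2\pi jk/K-\pi/4)\big)_{k\in[K]}$, $j\in[K]$, form the orthonormal discrete Hartley basis. By (4), $\gamma_{2j}-\gamma_{2j-1}=\vartheta\sqrt{2K}\,o_j$. Since $\|\Pi o_j\|_2\le1$,

$$\sum_{h=1}^{2K}\|\Pi\gamma_h\|_2\ge\vartheta\sqrt{2K}\sum_{j=1}^K\|\Pi o_j\|_2^2=\vartheta\sqrt{2K}\,(r+1)\ge4\sqrt2\,\eta K^{3/2}.$$

The sequence $(\gamma_h)$ has period $2K$. As $q\ge2K$, it contains at least $q/(4K)$ full periods. So the average of $\|\Pi\gamma_h\|_2$ over the hubs is at least $\sqrt2\,\eta\sqrt K$.

By Lemma 2, the average of $\|u_h-\gamma_h\|_2$ is at most $\sqrt{C\delta K}$, and the average of $\|u_h\|_1$ is at least $(2-C\delta)K$. For small $\delta_0$, we conclude that

$$\bar P\ge\alpha K+\sigma\eta\sqrt K.$$

The right side is at least $P(v)$ whenever $v\in V$ and $\|v\|_\infty\le\eta$. $\blacksquare$

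### E. Proof of Lemma 5

*Choosing the perturbations.* Let $I_h=\{k:u_h^k\ge1\}$. By Lemma 2, at most $B/16$ pairs $(h,k)$ have $k\notin I_h$.

For each $(h,a,a')$, let $v_{haa'}$ maximize $\langle v,\xi_{haa'}\rangle$ over vectors $v\in V$ that are supported in $I_h$ and satisfy $\|v\|_\infty\le\eta$. In particular, $|v_{haa'}^k|\le u_h^k$ for all $k$. Linear programming duality gives

$$\langle v_{haa'},\xi_{haa'}\rangle=\eta\min_{y\in V^\perp}\sum_{k\in I_h}|\xi_{haa'}^k-y^k|.$$

For fixed $a$, the minimizers $y$ are the columns of a matrix of rank at most $K/500$. On $\mathcal A$, this matrix differs from $\Xi_a$ by at least $1/(20\sqrt{8m})$ in at least $Bd_0/8$ entries. At most $Bd_0/16$ of those entries have $k\notin I_h$. Summing over $a$ and using $d_0\ge d/8$,

$$\frac2d\sum_{h,a,a'}\langle v_{haa'},\xi_{haa'}\rangle\ge\frac{2\eta Bd_0^2}{320\,d\sqrt{8m}}\ge\frac{c_1Bd}{\sqrt m},\qquad c_1:=\frac{\eta}{30000}.\tag{12}$$

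*The competitor.* Define $L_k'=\bar L_k-t(E_k+F_k)$, where

$$E_k=\sum_hd\,u_h^k\,g_hg_h^\top,\qquad F_k=\frac1d\sum_{h,a,a'}v_{haa'}^k\big(f_{ha}f_{ha'}^\top+f_{ha'}f_{ha}^\top\big).$$

With $i,j$ ranging over the leaves of $h$, the star–mesh identity is

$$d\,g_hg_h^\top=\sum_ib_{hi}b_{hi}^\top-\frac1d\sum_{i<j}b_{ij}b_{ij}^\top.\tag{13}$$

The matrix $F_k$ has zero row sums, and each pair of leaves occurs in at most one of its terms. So the spokes of $h$ now have weight vector $(1-t)u_h$. Each pair of its leaves gains either $\frac tdu_h$ or $\frac td(u_h\pm v_{haa'})$, and all other weights are unchanged. These gains are nonnegative and no edge is removed, so $L'$ is feasible.

*The penalty.* On the spokes, the penalty falls by $tdq\bar P$. By the triangle inequality and Lemma 4, on pairs of leaves it rises by at most

$$\binom d2\frac td\sum_h\big(P(u_h)+\bar P\big)\le tdq\bar P.$$

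Thus the total penalty does not increase.

*The trace term.* We have $g_h^\top(L_k^*)^\dagger g_h=1/(d\gamma_h^k)$. By (2), Lemma 2 and (12),

$$\sum_k\langle S_k,E_k+F_k\rangle\ge(1-\epsilon)\sum_{h,k}\frac{u_h^k}{\gamma_h^k}+\frac{c_1Bd}{\sqrt m}\ge B\Big(1-C\delta+\frac{c_1d}{\sqrt m}\Big).\tag{14}$$

*The determinant term.* Fix $k$, and put $\bar E=\bar L_k^{\dagger/2}E_k\bar L_k^{\dagger/2}$ and $\bar F=\bar L_k^{\dagger/2}F_k\bar L_k^{\dagger/2}$. By (13), $0\preceq E_k\preceq\bar L_k$, and $E_k$ has rank at most $q$. Hence

$$\|\bar E\|_2\le1,\qquad\operatorname{tr}\bar E\le q,\qquad\|\bar E\|_F^2\le q.$$

The vectors $f_{ha}$ are mutually orthogonal and have squared norm $2$. By the symmetry of $\bar L_k$, those of hub $h$ are eigenvectors of $\bar L_k$ with a common eigenvalue. This eigenvalue is the leaf degree plus the weight between two leaves, so it is at least $u_h^k$.

The part of $\bar F$ belonging to $h$ therefore has trace zero and squared Frobenius norm at most $8d_0^2/d^2\le1/2$. The parts for different hubs have orthogonal ranges, so

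$$\|\bar F\|_2\le1,\qquad\operatorname{tr}\bar F=0,\qquad\|\bar F\|_F^2\le q/2.$$

Applying (10) to $Y=t(\bar E+\bar F)$ gives

$$-\ln|L_k'|_++\ln|\bar L_k|_+\le tq+3t^2q.$$

Sum over $k$ and subtract $t$ times (14). The terms $tB$ cancel, which proves the lemma. $\blacksquare$

### F. Proof of Lemma 6

Label each edge $ij$ so that $D_i\le D_j$. For $\theta=1,2,4,\dots$, let $\mathcal E_\theta$ be the set of edges with $\theta\le D_j<2\theta$. Fix $\theta$ with $\mathcal E_\theta$ nonempty, and let $H=\{v:D_v\ge\theta\}$.

Let $G$ be the inverse of the principal submatrix of $L$ on the complement of $H$, extended by zeros. Its entries are nonnegative. Let $\pi_u\in\mathbb R^H$ be the distribution of the first node of $H$ visited by the weighted random walk from $u$, with $\pi_u=\chi_u$ for $u\in H$. The Schur complement of $L$ onto $H$ is

$$\tilde L=\sum_{uv\in\mathcal E}w_{uv}(\pi_u-\pi_v)(\pi_u-\pi_v)^\top=D_H-\tilde W,\qquad\tilde W_{jl}=\sum_uw_{ju}\pi_u(l).$$

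Here $\tilde W$ is symmetric and nonnegative, with row sums $D_j$. Block elimination gives

$$R_{ij}=G_{ii}+(\pi_i-\pi_j)^\top\tilde L^\dagger(\pi_i-\pi_j)\qquad(j\in H).\tag{15}$$

*The first term.* Put $\psi_i=G_{ii}-1/D_i$ for $i\notin H$, and $\psi_i=0$ for $i\in H$. For $i\notin H$, let $\kappa_i=\sum_{j\in H}w_{ij}$. The definition of $G$ gives, for $i,u\notin H$,

$$0\le D_i\psi_i=\sum_vw_{iv}G_{vi}\le4\sum_vG_{vi},\qquad\sum_{v\notin H}G_{uv}\kappa_v=1.$$

Since weights are at least one, a node $i\notin H$ has at most $\kappa_i$ neighbors in $H$. Therefore

$$\sum_{ij\in\mathcal E_\theta}D_i\psi_i\le\sum_{i\notin H}\kappa_iD_i\psi_i\le4p.\tag{16}$$

*The second term.* The spectrum of $N=D_H^{-1/2}\tilde WD_H^{-1/2}$ lies in $[-1,1]$. Define

$$Q=D_H^{-1/2}N^2(I-N)^\dagger D_H^{-1/2},\qquad r_{ij}=(\pi_i-\pi_j)^\top Q(\pi_i-\pi_j)\ge0.$$

For $x<1$, we have $1/(1-x)\le2+x^2/(1-x)$. Also $\|\pi_i-\pi_j\|_2^2\le2$. So the second term of (15) is at most $4/\theta+r_{ij}$. Using $\tilde W_{jl}/D_j\le(4/\theta)\sum_u\pi_u(l)$, we get

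$$\sum_{e\in\mathcal E}w_er_e=\operatorname{tr}(\tilde LQ)\le\operatorname{tr}N^2=\sum_{j,l}\frac{\tilde W_{jl}}{D_j}\cdot\frac{\tilde W_{jl}}{D_l}\le\frac4\theta\sum_{u,l}\pi_u(l)=\frac{4p}\theta.\tag{17}$$

*Summation.* For $ij\in\mathcal E_\theta$, we have $4/\theta\le8/D_i$, and so $R_{ij}\le9/D_i+\psi_i+r_{ij}$. Also $R_{ij}\le1/w_{ij}\le1$. Distinguishing whether or not $R_{ij}\le18/D_i$, we obtain

$$R_{ij}^2\le\frac{324}{D_i^2}+2(\psi_i+r_{ij}).$$

Multiply by $D_iD_j$. Each node $i$ lies on at most $D_i$ edges, so the first terms sum to at most $324\lambda p$ over all of $\mathcal E$. By (16) and (17), the second terms sum over $\mathcal E_\theta$ to at most $4\theta(4p+8p)=48\theta p$. The relevant values of $\theta$ sum to at most $2\lambda$. The total is therefore at most $420\lambda p$. $\blacksquare$
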